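# Understanding How Consistency Selects the Model in Federated Learning: A Sharp Threshold for Relaxed Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) repeatedly averages local models that disagree with each other. Sun, Shen and Tao argued that this inconsistency matters little for optimization and a great deal for generalization. They proposed *FedInit*, a relaxed initialization with coefficient $\beta$, to reduce it. We prove a sharp form of their thesis for diagonal networks, a standard non-convex model of feature learning. Training reaches zero loss, and the accumulated relative divergence of the clients determines exactly which interpolator is returned. For local training time $\tau$ and a target of $\ell_1$ norm at most $R$, the outcome from small initialization is governed by
$$\chi=\frac{1-\beta}{1+\beta}\cdot\frac{\tau R}{2}.$$
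Up to a lower-order correction to $\chi$, the worst-case norm of the learned model is $R/(1-\chi)$. Below the threshold $\chi=1$, a sample size logarithmic in the dimension $d$ suffices for all client distributions. Above it, $\Omega(\sqrt d)$ samples can be necessary as the initialization vanishes. Relaxed initialization therefore extends the safe local training time by the factor $(1+\beta)/(1-\beta)$ at no communication cost. With three layers, we separate *FedAvg* from *FedInit* already at initialization scale $1/d$.

## 1 Introduction

The *FedAvg* method of McMahan et al. [1] saves communication by letting each client train for a while before the models are averaged. On heterogeneous data the local models move apart. This "client drift" has mostly been studied as an obstacle to minimizing the training loss [2, 3].

Sun, Shen and Tao [4] argued that its main effect lies in the test error. They measured it by the divergence $\Delta^t$, the mean squared distance between the local models and their average. They also proposed *FedInit*, which starts each client on the side of the global model opposite to its previous local model. Their analysis and its successor [5] give stability upper bounds. Such bounds cannot show that inconsistency causes a larger test error, or that *FedInit* succeeds anywhere that *FedAvg* fails.

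An overparameterized network can fit its data in many ways, so we ask which fit is selected. We answer this for diagonal networks. Centralized training from small weights finds an interpolator of nearly minimal $\ell_1$ norm, which explains why it learns sparse targets from few samples [8]. We show that averaging makes a feature cheaper whenever the clients disagree about it. With enough disagreement, the network memorizes the data through such features and never learns the one that all clients share. Relaxed initialization weakens this effect by an explicit factor.

Our contributions are the following.

- We identify the limit of *FedAvg* and *FedInit*. It solves a weighted $\ell_1$ problem with an entropic correction, in which each feature's weight is reduced by its accumulated relative divergence.
- We bound this divergence with the optimal leading constant, for every dataset and every number of clients, without a heterogeneity assumption. A matching construction gives a sharp transition between logarithmic and polynomial sample complexity.
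- For three layers, we give an instance that *FedInit* learns in $O(R)$ rounds. For every local training time, *FedAvg* either needs $\Omega(R^2)$ rounds or never learns it.

## 2 Related Work

**Consistency in FL.** Drift can be reduced by control variates [2] or proximal terms [3]. *FedInit* [4] changes only the starting point of local training; see [6] for a recent account. Yuan et al. [14] observed that averaging can destroy the sparsity produced by an explicit regularizer, and proposed averaging dual variables. Our problem has no explicit regularizer, and the server averages the weights as usual. Kong et al. [15] found experimentally that consensus early in training is especially important for generalization. In our lower bound, too, the outcome is decided early.

**Generalization in FL.** Stability bounds for FL appear in [4, 5, 7]. The bound of [5] improves with $\beta$ by a factor of at most $1+2\beta$. For overparameterized linear models, Zhu et al. [16] showed that local training can recover the centralized solution. Our results show that this fails once a second layer is added. Gu et al. [17] studied how local SGD noise moves the model near a manifold of minimizers. The effect studied here needs no gradient noise.

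**Implicit bias.** The $\ell_1$ bias of diagonal networks and its mirror-descent analysis are due to earlier work [8, 9]. Describing an algorithm's bias by an *effective initialization* is an idea of Pesme et al. [10] and Even et al. [11]. There, noise and finite steps typically shrink the effective initialization. Our Theorems 1 and 2 adapt this framework and show that averaging enlarges it. The main new results are Theorems 3–5. Lemma 3 uses a device of Bruck [13] for even convex functions.

## 3 Methodology

### 3.1 Preliminaries

There are $C$ clients. Client $i$ holds a set $\mathcal S_i$ of $S$ samples $(x,y)\in\mathbb R^d\times\mathbb R$ from a distribution $\mathcal D_i$. All $n=CS$ samples are independent. We write $\mathbb E_i=\frac1C\sum_i$. Products, powers and logarithms of vectors are taken coordinatewise.

The network has weights $w=(w_+,w_-)\in\mathbb R^{2d}$ and predicts $\langle x,\theta\rangle$, where
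$$\theta=w_+^2-w_-^2 .$$
A linear change of variables turns this into the usual product of two diagonal layers. The input $x$ may be any vector of frozen features.

With $\tilde x=(x,-x)$ and a loss $\phi$, the local objective is
$$f_i(w)=\tfrac12\, g_i(w^2),\qquad g_i(p)=\frac1S\sum_{(x,y)\in\mathcal S_i}\phi(\langle\tilde x,p\rangle-y).$$
We call $q\ge0$ an *interpolator* if $g_i(q)=0$ for all $i$.

### 3.2 Personalized Relaxed Initialization

We study *FedInit* with full participation. Local training is gradient flow for time $\tau$, the small-step limit of $K$ steps of size $\eta$ with $\eta K=\tau$.

> **Algorithm 1 (*FedInit*).** Fix $\tau>0$, $\beta\in[0,1)$ and $0<\alpha\le d^{-1/2}$. Set $w^0=u_i^0=\alpha\mathbf 1$. For $t=0,1,\dots$:
> 1. Client $i$ starts from $v_i^t=w^t+\beta(w^t-u_i^t)$.
> 2. It follows $\dot w=-\nabla f_i(w)$ for time $\tau$ and ends at $u_i^{t+1}$.
> 3. The server sets $w^{t+1}=\mathbb E_i u_i^{t+1}$.

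The case $\beta=0$ is *FedAvg*. Let $\theta^t$ be the predictor given by $w^t$, and let $w_i^t(s)$, $0\le s\le\tau$, be the local trajectory. The divergence is $\Delta^t=\sum_j\Delta_j^t$, where $\Delta_j^t=\mathbb E_i(u_{ij}^t-w_j^t)^2$.

A short calculation, valid for any architecture, indicates why divergence affects the selected model. Gradient flow conserves certain quadratic forms $Q$, such as the imbalance between the incoming and outgoing weights of a ReLU unit [12]. Put $\Delta_Q^t=\mathbb E_iQ(u_i^t-w^t)$. Then $\mathbb E_iQ(u_i^t)=Q(w^t)+\Delta_Q^t$ and $\mathbb E_iQ(v_i^t)=Q(w^t)+\beta^2\Delta^t_Q$. Hence
$$\mathbb E_iQ(v_i^T)=Q(w^0)-(1-\beta^2)\sum_{t=1}^T\Delta_Q^t .$$
Each round of disagreement changes a quantity that local training cannot restore.

## 4 Theoretical Analysis

We first define the risk and state the assumptions. We then treat the optimization error, the generalization error and the divergence term, and combine them.

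### 4.1 Excess Risk Error in FL

The test loss is
$$F(\theta)=\mathbb E_i\,\mathbb E_{(x,y)\sim\mathcal D_i}\,\phi(\langle x,\theta\rangle-y).$$
Its minimum will be zero, so it is also the excess risk. It is the sum of the training loss (the optimization error) and the gap between test and training loss (the generalization error).

### 4.2 Assumptions

**Assumption 1.** The loss $\phi$ is even, convex and differentiable. It satisfies $\phi(0)=0$, $\phi''(0)=1$ and $|\phi'|\le1$, and $\phi'$ is $1$-Lipschitz.

**Assumption 2.** All samples satisfy $\|x\|_\infty\le1$ and $y=\langle x,\theta^\star\rangle$, where $\|\theta^\star\|_1\le R$ and $R\ge1$.

**Assumption 3.** Either $\varepsilon:=\tau/(1-\beta)^2\le1/16$, or $\beta=0$.

**Discussions.** The Huber loss and $\log\cosh$ satisfy Assumption 1. The input distributions of the clients may differ arbitrarily. For each fixed $\beta$ and large $R$, the threshold $\chi=1$ lies well inside the range of Assumption 3. Throughout, we write
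$$\ell=\log\frac1\alpha,\qquad \Gamma=R\ell+\frac R2\log R+1,\qquad \chi=\frac{1-\beta}{1+\beta}\cdot\frac{\tau R}2 .$$

### 4.3 Main Theorems

Assumptions 1–3 are in force in this subsection.

#### 4.3.1 Optimization Error

**Theorem 1.** *For every dataset, $w^t$ converges to a point $w^\infty$ with zero training loss. For all $T\ge1$,*
$$\frac1{\tau T}\sum_{t<T}\mathbb E_i\int_0^\tau g_i\big(w_i^t(s)^2\big)\,ds\le\frac{\Gamma}{\tau T},\qquad \|\theta^T\|_1\le2R+4\Gamma .$$

The first bound is the usual one for centralized gradient flow run for time $\tau T$. It involves neither $\beta$ nor the heterogeneity. The proof is in Appendix A.2.

#### 4.3.2 Generalization Error

Define the *accumulated relative divergence* of coordinate $j$ by
$$J_j=\sum_{t\ge1}\mathbb E_i\log\frac{v_{ij}^t}{u_{ij}^t}.$$

**Theorem 2.** *We have $0\le J_j<\infty$, and $(w^\infty)^2$ is the interpolator that minimizes*
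$$H_J(q)=\sum_j(\ell-J_j)\,q_j+\frac12\sum_j(q_j\log q_j-q_j).$$
*If $\varepsilon\le1/16$, then $J_j$ lies between $1-8\varepsilon$ and $1+8\varepsilon$ times*
$$\frac{1-\beta^2}{2}\sum_{t\ge1}\frac{\Delta_j^t}{(w_j^t)^2}.$$

Centralized training corresponds to $J=0$. Federated training returns what centralized training would return from the larger initialization $\alpha e^{J}$. Since divergence is measured relative to the weight, $J$ can grow large while $\Delta^t$ is still tiny. The proof is in Appendix A.4.

#### 4.3.3 Divergence Term

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. If $\varepsilon\le1/16$, then for every dataset*
$$\max_jJ_j\le\bar\chi\,\frac{\Gamma}{R},\qquad\text{where }\ \bar\chi=(1+c_0\sqrt\varepsilon)\,\chi .$$

Relaxed initialization divides a steady local drift by $1+\beta$. However, it amplifies a drift of alternating sign by $1/(1-\beta)$, so a direct estimate gets worse as $\beta$ grows. The main step of the proof shows that the non-convex dynamics cannot sustain such alternation. See Appendix A.3.

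#### 4.3.4 Excess Risk

**Theorem 4.**

**(a)** *Let $\varepsilon\le1/16$ and $\bar\chi<1$. For every dataset,*
$$\|\theta^\infty\|_1\le\frac{R}{1-\bar\chi-\log(7\sqrt{dR})/\ell}$$
*whenever the denominator is positive. If $\alpha\le(49dR)^{-1/(1-\bar\chi)}$, then for all client distributions*
$$\mathbb E F(\theta^\infty)\le\frac{9R}{1-\bar\chi}\sqrt{\frac{\log 2d}{n}} .$$

**(b)** *For every even $C$ and every $M>0$ with $(1-\chi)M<R$, there is a dataset on which $\liminf_{\alpha\to0}\|\theta^\infty\|_1\ge M$.*

**(c)** *Let $\chi>1$. There are $Y,c_1>0$, depending only on $\phi,\tau,\beta,R$, for which the following holds. For every odd $d\ge3$ and even $C$, there are client distributions with $F(0)=\phi(Y)$ such that, if $n\le\sqrt d/10$ and $\ell\ge c_1n\log d$, then with probability at least $0.99$,*
$$F(\theta^t)\ge0.9\,F(0)\qquad\text{for all }t .$$

By (a) and (b), the worst-case norm as $\alpha\to0$ lies between $R/(1-\chi)$ and $R/(1-\bar\chi)$ below the threshold. It is unbounded for $\chi\ge1$. In (c) the training loss tends to zero, yet no round is much better than the zero predictor, so early stopping does not help. The proofs are in Appendices A.4 and A.5.

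**Selection of $\tau$.** Fix $\beta$ and let $R$ grow. The critical local training time is
$$\tau_c=\frac{1+\beta}{1-\beta}\cdot\frac2R .$$
Part (a) applies for $\tau\le(1-O(R^{-1/2}))\tau_c$. Part (c) applies for every $\tau>\tau_c$ allowed by Assumption 3. For *FedAvg* this means every $\tau>2/R$.

**Selection of $\beta$.** Take $1-\beta=R^{-1/3}$ and $\tau=cR^{-2/3}$ for a small absolute constant $c$. Then $\bar\chi\le1/2$. So *FedInit* keeps logarithmic sample complexity for all distributions, with local training longer by a factor of order $R^{1/3}$ than *FedAvg* tolerates.

## 5 A Deeper Network

The very small initialization in Theorem 4(c) cannot be avoided with two layers, because Theorem 1 caps the norm at $2R+4\Gamma$. One more layer removes this restriction. Let $\theta=w_+^3-w_-^3$ and $f_i(w)=\frac13g_i(w^3)$, and let $\phi$ be the Huber loss.

**Theorem 5.** *Let $C=2$, let $d$ be odd, and let $\alpha=1/d$, $R\ge256$ and $12R\le n\le\sqrt d/10$. There are client distributions satisfying Assumption 2 for which the following holds with probability at least $0.99$. Both methods converge to zero training loss, and:*

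**(a)** *For FedAvg with $\tau\ge64d/R$, we have $F(\theta^t)\ge0.9F(0)$ for all $t$. For smaller $\tau$, this holds for all $t\le R^2/256$.*

**(b)** *For FedInit with $\tau=d/4$ and $1-\frac1{144R}\le\beta<1$, we have $F(\theta^t)=O(1/d)$ for all $t\ge2R+2$.*

At $\tau=d/4$ and constant $R$, *FedInit* learns this instance from a constant number of samples, while *FedAvg* fails with $\sqrt d/10$. Unlike Theorem 4(a), this result concerns one family of two-client instances, where $\beta\approx1$ nearly exchanges the local models. The proof is in Appendix A.6.

## 6 Conclusion

In diagonal networks, inconsistency does not prevent federated training from fitting the data, but it determines which fit is returned. Its worst-case effect has an explicit threshold, and relaxed initialization moves that threshold by the factor $(1+\beta)/(1-\beta)$.

**Limitations & Broader Impact.** We assume local gradient flow, full participation and noiseless labels. For $\beta>0$, the two-layer results require $\tau\le(1-\beta)^2/16$, and we do not know the best possible range. The experiments of [4] use deep networks and partial participation, and we do not claim to explain their numerical gains. Our results suggest monitoring divergence relative to weight size, especially early in training.

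## A Proofs

### A.1 Notation and Basic Facts

Let $p^\star$ consist of the positive and negative parts of $\theta^\star$. It is an interpolator with $\|p^\star\|_1\le R$. Along a trajectory of client $i$, write $p=w^2$ and $c=-\nabla g_i(p)$. The flow is $\dot w=wc$, and $\|c\|_\infty\le1$.

| Notation | Formulation | Description |
|---|---|---|
| $a_i^t$ | $\int_0^\tau c\,ds$ | local update: $u_i^{t+1}=v_i^te^{a_i^t}$ |
| $\xi_i^t$ | $u_i^t/w^t-1$ | relative deviation |
| $h^t$ | $\mathbb E_i\log(v_i^t/u_i^t)$ | increment of $J$ |
| $L^t$ | $\mathbb E_i\log v_i^t$ | mean log-weight |
| $D_q^t$ | $\mathbb E_i\int_0^\tau\langle\nabla g_i(p),p-q\rangle\,ds$ | dissipation in round $t$ |

Each entry of $a_i^t$ lies in $[-\tau,\tau]$. By definition,
$$L^{t+1}=L^t+\mathbb E_ia_i^t+h^{t+1}.\tag{1}$$

Since $\phi'$ is nondecreasing and $1$-Lipschitz, $(\phi'(r)-\phi'(r'))(r-r')\ge(\phi'(r)-\phi'(r'))^2$. Averaging over the samples and using $\|\tilde x\|_\infty\le1$ gives
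$$\langle\nabla g_i(p)-\nabla g_i(p'),p-p'\rangle\ge\|\nabla g_i(p)-\nabla g_i(p')\|_\infty^2 .\tag{2}$$
For an interpolator $q$, this and convexity imply
$$\langle\nabla g_i(p),p-q\rangle\ge\max\{\|c\|_\infty^2,\ g_i(p)\}.\tag{3}$$

For any $q\ge0$ and $w>0$, with the convention $0\log0=0$, define
$$\Phi_q(w)=\sum_j\Big[\frac{w_j^2-q_j}2+q_j\log\frac{\sqrt{q_j}}{w_j}\Big],\qquad\Psi_q^t=\mathbb E_i\Phi_q(v_i^t).$$
Strong convexity, and differentiation along the flow of client $i$, give
$$\Phi_q(w)\ge\tfrac12\|w-\sqrt q\|^2,\qquad\frac d{ds}\Phi_q(w)=-\langle\nabla g_i(p),p-q\rangle .\tag{4}$$
Since $\mathbb E_iv_i^t=w^t$, we have $\|w^t-\sqrt q\|^2\le2\Psi_q^t$. Since $d\alpha^2\le1$, we have $\Psi_{p^\star}^0\le\Gamma$.

### A.2 Proofs for the Optimization Error

#### A.2.1 Important Lemmas

The first lemma concerns one coordinate. It uses only $|a_i^t|\le\tau$, so it holds for arbitrary such sequences.

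**Lemma 1 (Bounded relative deviation).** *All iterates are positive, and*
$$\tfrac12w^t\le v_i^t\le2w^t,\qquad e^{-\tau}\le w^{t+1}/w^t\le e^\tau,\qquad h^t\ge0 .$$
*If $\varepsilon\le1/16$, then $|\xi_i^t|\le\delta:=4\varepsilon(1-\beta)$, and*
$$\Big|h^t-\tfrac{1-\beta^2}2\,\mathbb E_i(\xi_i^t)^2\Big|\le8\varepsilon\cdot\tfrac{1-\beta^2}2\,\mathbb E_i(\xi_i^t)^2 .\tag{5}$$

*Proof.* If $\beta=0$, then $v_i^t=w^t$ and $w^{t+1}/w^t=\mathbb E_ie^{a_i^t}$. Jensen's inequality and $\log z\le z-1$ give
$$0\le h^{t+1}=\log\mathbb E_ie^{a_i^t}-\mathbb E_ia_i^t\le\tfrac12e^\tau\,\mathbb E_i(a_i^t)^2 .\tag{6}$$

Now let $\varepsilon\le1/16$, so that $\delta\le1/4$. We use induction, starting from $\xi^0=0$. We have $v_i^t=w^t(1-\beta\xi_i^t)$ and $\mathbb E_i\xi_i^t=0$. Therefore
$$m_t:=w^{t+1}/w^t=\mathbb E_i\big[(1-\beta\xi_i^t)e^{a_i^t}\big]\in[e^{-\tau},e^\tau],$$
and
$$\xi_i^{t+1}=-\beta\xi_i^t+(1-\beta\xi_i^t)\big(e^{a_i^t}/m_t-1\big).\tag{7}$$
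It follows that $|\xi_i^{t+1}|\le\beta\delta+\frac54(e^{2\tau}-1)\le\beta\delta+4\tau=\delta$.

For $|\xi|\le1/4$, Taylor expansion gives
$$\Big|\log\frac{1-\beta\xi}{1+\xi}+(1+\beta)\xi-\frac{1-\beta^2}2\xi^2\Big|\le|\xi|^3 .$$
Average over the clients and use $\delta\le4\varepsilon(1-\beta^2)$. This proves (5), and hence $h^t\ge0$. ∎

**Lemma 2 (Descent).** *For every interpolator $q$,*
$$\Psi_q^{t+1}\le\Psi_q^t-D_q^t-\tfrac{1-\beta^2}2\Delta^{t+1}.$$

*Proof.* By (4), $\mathbb E_i\Phi_q(u_i^{t+1})=\Psi_q^t-D_q^t$. Replacing $u_i^{t+1}$ by $v_i^{t+1}$ lowers the mean quadratic part by $\frac{1-\beta^2}2\Delta^{t+1}$. It lowers the mean logarithmic part by $\langle q,h^{t+1}\rangle\ge0$. ∎

#### A.2.2 Proof of Theorem 1

Lemma 2 with $q=p^\star$ gives
$$\sum_tD_{p^\star}^t\le\Gamma,\qquad\sum_t\Delta^t<\infty,\qquad\|w^t-\sqrt{p^\star}\|^2\le2\Gamma .\tag{8}$$
The two stated bounds follow from (3) and from $\|\theta^t\|_1\le\|w^t\|^2$.

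Let $\bar w$ be a cluster point of $w^t$. Since $\Delta^t\to0$, every $v_i^t$ tends to $\bar w$ along the same subsequence. Since $D^t_{p^\star}\to0$ and the flow depends continuously on its starting point, (3) shows that $q=\bar w^2$ is an interpolator.

For this $q$, the sequence $\Psi_q^t$ is nonincreasing and tends to zero along the subsequence. Thus $\Psi_q^t\to0$ and $w^t\to\bar w$. ∎

### A.3 Proofs for the Divergence Term

In this subsection $\varepsilon\le1/16$, and all implicit constants are absolute.

#### A.3.1 Important Lemmas

**Lemma 3 (Bounded global updates).** $\sum_t\|w^{t+1}-w^t\|^2\le4\Gamma$.

*Proof.* Consider one local trajectory from $v$ to $u$, and put $q=u^2$. The loss is even and decreases along the flow. So at every point $p$ of the trajectory,
$$g_i(2p^\star-q)=g_i(q)\le g_i(p).$$
Convexity gives $\langle\nabla g_i(p),2p^\star-q-p\rangle\le0$, that is,
$$\langle\nabla g_i(p),p-q\rangle\le2\langle\nabla g_i(p),p-p^\star\rangle .$$
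Since $\Phi_q(u)=0$, (4) yields
$$\tfrac12\|u-v\|^2\le\Phi_q(v)\le2\int_0^\tau\langle\nabla g_i(p),p-p^\star\rangle\,ds .$$
Hence $\|w^{t+1}-w^t\|^2\le\mathbb E_i\|u_i^{t+1}-v_i^t\|^2\le4D_{p^\star}^t$. Now sum and use (8). ∎

**Lemma 4 (Local updates vary slowly).** *With $a_i^{-1}=0$,*
$$\sum_{t\ge0}\mathbb E_i\|a_i^t\|_\infty^2\le\tau\Gamma,\qquad\sum_{t\ge0}\mathbb E_i\|a_i^t-a_i^{t-1}\|_\infty^2\le14\tau^2\Gamma .$$

*Proof.* The first bound follows from Cauchy–Schwarz, (3) and (8).

For the second, take two trajectories $w,w'$ of the same client. By (2),
$$\frac d{ds}\|w-w'\|^2=\langle(w-w')^2,c+c'\rangle+\langle p-p',c-c'\rangle\le2\|w-w'\|^2-\|c-c'\|_\infty^2 .$$
Grönwall's inequality and Cauchy–Schwarz give
$$\|w(\tau)-w'(\tau)\|^2+\tau^{-1}\|a-a'\|_\infty^2\le e^{2\tau}\|w(0)-w'(0)\|^2 .\tag{9}$$

For $t\ge1$ set
$$W_t=\|w^t-w^{t-1}\|^2,\qquad V_t=\mathbb E_i\|(u_i^t-w^t)-(u_i^{t-1}-w^{t-1})\|^2 .$$
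Then $\mathbb E_i\|u_i^t-u_i^{t-1}\|^2=W_t+V_t$ and $\mathbb E_i\|v_i^t-v_i^{t-1}\|^2=W_t+\beta^2V_t$. Apply (9) to rounds $t$ and $t-1$. Since $\beta e^\tau\le1$ and $e^{2\tau}\le1+3\tau$,
$$W_{t+1}+V_{t+1}+\tau^{-1}\mathbb E_i\|a_i^t-a_i^{t-1}\|_\infty^2\le W_t+V_t+3\tau W_t .$$
Moreover $W_1+V_1\le2d\alpha^2(e^\tau-1)^2\le\tau$. Telescoping and Lemma 3 bound the required sum over $t\ge1$ by $\tau^2(1+12\Gamma)$. The term $t=0$ is at most $\tau^2$, and $\Gamma\ge1$. ∎

#### A.3.2 Proof of Theorem 3

Fix a coordinate and omit its index. For an array $z=(z_i^t)$ let $\|z\|_*^2=\sum_t\mathbb E_i(z_i^t)^2$. Put $\hat a_i^t=a_i^t-\mathbb E_ia_i^t$. This centering does not increase $\|\cdot\|_*$.

Since $\tau\le\delta$, we have
$$m_t-1=\mathbb E_i\big[(1-\beta\xi_i^t)(e^{a_i^t}-1)\big]=\mathbb E_ia_i^t+O(\delta)\,\mathbb E_i|a_i^t| .$$
Also $e^{a_i^t}-1=(1+O(\delta))a_i^t$ and $(1-\beta\xi_i^t)/m_t=1+O(\delta)$. So (7) becomes
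$$\xi_i^{t+1}=-\beta\xi_i^t+\hat a_i^t+\rho_i^t,\qquad\|\rho\|_*\le O(\delta)\|a\|_* .$$

Subtract the response to a steady drift by setting $\zeta_i^t=\xi_i^t-\hat a_i^{t-1}/(1+\beta)$. Then $\zeta^0=0$ and
$$\zeta_i^{t+1}=-\beta\zeta_i^t+\frac\beta{1+\beta}(\hat a_i^t-\hat a_i^{t-1})+\rho_i^t .$$
Unrolling this recursion and applying Lemma 4 gives
$$\|\zeta\|_*\le\frac{\tau\sqrt{14\Gamma}+O(\delta)\sqrt{\tau\Gamma}}{1-\beta}=O(\sqrt\varepsilon)\sqrt{\tau\Gamma}.$$
Consequently $\|\xi\|_*\le(1+O(\sqrt\varepsilon))\sqrt{\tau\Gamma}/(1+\beta)$. By (5),
$$J\le(1+8\varepsilon)\frac{1-\beta^2}2\|\xi\|_*^2\le(1+O(\sqrt\varepsilon))\,\frac{1-\beta}{1+\beta}\cdot\frac{\tau\Gamma}2 .\qquad∎$$

### A.4 Proofs for the Generalization Error

#### A.4.1 Proof of Theorem 2

Lemma 1 gives $J\ge0$ and the comparison with $\Delta_j^t$. Finiteness follows from Theorem 3 when $\varepsilon\le1/16$. When $\beta=0$ it follows from (6) and the first bound of Lemma 4, whose proof does not use $\varepsilon\le1/16$.

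Let $q$ be an interpolator and let $q'=(w^\infty)^2$. Each $a_i^t$ lies in the span of the training inputs $\tilde x$, so it is orthogonal to $q-q'$. Put $J^t=\sum_{r\le t}h^r$. By (1),
$$\Psi_q^t-\Psi_{q'}^t=H_{J^t}(q)-H_{J^t}(q').$$
Let $t\to\infty$. Since $\Psi_q^t\ge0$ and $\Psi_{q'}^t\to0$, we get $H_J(q)\ge H_J(q')$. The minimizer is unique by strict convexity. ∎

#### A.4.2 Proof of Theorem 4(a)

Let $P=\|w^\infty\|^2$, so that $\|\theta^\infty\|_1\le P$. We may assume $P\ge R$. Theorem 2, together with Jensen's inequality for $q\log q$, gives
$$P\big(\ell-\max_jJ_j\big)+\frac P2\log\frac P{2ed}\le H_J(p^\star)\le R\ell+\frac R2\log R .$$
We have $P\log P\ge R\log R$. By Theorem 3, $\max_jJ_j\le\bar\chi\ell+\frac12\log R+1$. Since $2e^3\le49$, it follows that
$$P\big((1-\bar\chi)\ell-\log(7\sqrt{dR})\big)\le R\ell .$$
This is the norm bound.

For the stated $\alpha$, it implies $\|\theta^\infty-\theta^\star\|_1\le\varrho:=3R/(1-\bar\chi)$ on every sample. The training loss of $\theta^\infty$ is zero. Symmetrization with independent signs $\epsilon_k$, followed by the contraction inequality for the $1$-Lipschitz function $\phi$, gives
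$$\mathbb EF(\theta^\infty)\le\frac{2\varrho}n\,\mathbb E\Big\|\sum_{k=1}^n\epsilon_kx_k\Big\|_\infty\le2\varrho\sqrt{\frac{2\log2d}n}.\qquad∎$$

### A.5 Proofs for the Lower Bounds

#### A.5.1 The Hard Instance

Give half of the clients the sign $\sigma_i=1$ and half the sign $\sigma_i=-1$. Feature $0$ is the true feature. Call features $1,\dots,d-1$ *tokens*, and give half of them the sign $b_j=1$ and half the sign $b_j=-1$.

Fix $\kappa\in(0,1)$ and $0<Y\le R$. Client $i$ draws $k$ uniformly among the tokens with $b_k=\sigma_i$, and sets
$$y=Y,\qquad x_0=Y/R,\qquad x_j=(1-\kappa)b_j\sigma_i+\kappa\mathbf 1\{j=k\}.$$
Assumption 2 holds with $\theta^\star=Re_0$. Multiplying each pair $(x,y)$ by a random sign would balance the labels and change nothing else, because $\phi$ is even.

Suppose that the $n$ drawn tokens are distinct, and call them *seen*. This fails with probability at most $n^2/(2(d-1))$, which is below $0.01$ when $n\le\sqrt d/10$.

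The data and the initialization are invariant under three operations:

- permuting the seen tokens of one client;
- permuting clients of the same sign together with their seen tokens;
- exchanging the two signs, for both clients and tokens.

These operations act transitively on the samples. Hence at each local time, all clients make the same prediction $\hat y_t(s)$ on all their own samples. Therefore
$$a_{ij}^t=A_t\mu_{ij},\qquad A_t=\int_0^\tau\phi'(Y-\hat y_t(s))\,ds,$$
where $\mu_i$ is the mean of $\tilde x$ over $\mathcal S_i$. Put $N_t=\sum_{r<t}A_r$.

For the plus weight of feature $0$, we have $\mu_{ij}=Y/R$ on every client. Thus $w_{0,\pm}^t=\alpha e^{\pm YN_t/R}$. For the plus weight of token $j$,
$$\mu_{ij}=(1-\kappa)b_j\sigma_i+\frac\kappa S\,\mathbf 1\{\text{client } i\text{ drew }j\}.$$
Minus weights have the opposite pattern.

By symmetry, all seen tokens have the same global weights, and $\sum_{j\ge1}b_j\theta_j^t=0$. The two weights of an unseen token have patterns that differ by a permutation of the clients, so $\theta_j^t=0$ for such a token. A test sample with an unseen token therefore receives the prediction $Y\theta_0^t/R$, and
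$$F(\theta^t)\ge\Big(1-\frac n{d-1}\Big)\,\phi\big(Y(1-\theta_0^t/R)\big).\tag{10}$$

#### A.5.2 Important Lemmas

**Lemma 5 (Monotonicity).** *For one coordinate, $w^T$ is an increasing function of each $a_i^t$, $t<T$, on the box $|a_i^t|\le\tau$.*

*Proof.* Let $B=\frac{1+\beta}C\mathbf 1\mathbf 1^\top-\beta I$ and $E_t=\operatorname{diag}(e^{a_i^t})_{i}$. Then
$$w^T=\frac\alpha C\,\mathbf 1^\top E_{T-1}B\cdots BE_0\mathbf 1 .$$
Since $B$ is symmetric,
$$\frac{\partial w^T}{\partial a_i^t}=\frac\alpha C\,(BE_{t+1}\cdots BE_{T-1}\mathbf 1)_i\;e^{a_i^t}\;(BE_{t-1}\cdots BE_0\mathbf 1)_i .$$
Up to the factor $\alpha$, both bracketed vectors are starting states produced by some sequence of updates in the box. They are positive by Lemma 1. ∎

Let $e^{\Lambda(A)}$ be the Perron eigenvalue of the positive matrix
$$\frac12\begin{pmatrix}1-\beta&1+\beta\\1+\beta&1-\beta\end{pmatrix}\begin{pmatrix}e^A&0\\0&e^{-A}\end{pmatrix}.\tag{11}$$
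Its characteristic equation is $e^\Lambda-\beta e^{-\Lambda}=(1-\beta)\cosh A$. So $\Lambda$ is increasing on $[0,\infty)$, and
$$\Lambda(A)=\frac{1-\beta}{1+\beta}\cdot\frac{A^2}2+o(A^2)\qquad(A\to0).\tag{12}$$

**Lemma 6 (The true feature is never learned).** *Let $Y\le1$, and put*
$$\bar A=\tau\phi'(Y),\qquad\lambda_0=\bar AY/R,\qquad\lambda_1=\Lambda((1-\kappa)\bar A).$$
*If $C=n=2$, one may add $\kappa\bar A/2$ to $\lambda_1$. Suppose $\lambda_1>\lambda_0$. Then there are $\gamma,c_1>0$, depending only on $\phi,\tau,\beta,R,Y,\kappa$, such that $\ell\ge c_1n\log d$ implies $\theta_0^t\le\alpha^\gamma$ for all $t$.*

*Proof.* Choose $\nu\in(0,1)$ so small that $\tau\nu<\min\{\bar A,\lambda_1\}$ and
$$1-\gamma:=\frac{\lambda_0+\tau\nu}{\lambda_1-\tau\nu}<1 .$$
Put $\omega=e^{-\tau}\sqrt{\nu/(8d)}$. For large $c_1$ we have $\alpha^\gamma\le\omega$. Let $t_1$ be the first round in which some coordinate of $w^t$ exceeds $\omega$.

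*Step 1: the seen tokens reach $\omega$ first.* For $t<t_1$, all local weights are at most $2e^\tau\omega$, so $|\hat y_t|\le\nu$. Hence $|A_t-\bar A|\le\tau\nu$ and $A_t>0$.

Call $\mu_i=(1-\kappa)\sigma_i$ the baseline pattern. Its negative produces the same global weight. By Lemma 5, for $t\le t_1$ the global plus weights of the seen tokens are at least the baseline weight. All other global token weights are at most the baseline weight.

Under the baseline pattern, clients of equal sign stay identical. Their two starting states evolve by (11) with $A=(1-\kappa)A_t$. This matrix is entrywise at least $e^{-\tau\nu}$ times the matrix with $A=(1-\kappa)\bar A$. Compare $\mathbf 1$ with the Perron vector whose largest entry is $1$. This shows that each seen plus weight satisfies
$$w_j^t\ge\tfrac12\,\alpha\, e^{(\lambda_1-\tau\nu)t}\qquad(t\le t_1).$$
If $C=n=2$, the seen pattern is itself $\kappa/2\pm(1-\kappa/2)$. The same argument then gives this bound with the larger $\lambda_1$.

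In particular $t_1$ is finite. Since $w_j^{t_1}\le e^\tau\omega\le1/2$, we get $t_1\le\ell/(\lambda_1-\tau\nu)$. Thus for $t\le t_1$,
$$w_{0,-}^t\le w_{0,+}^t\le\alpha e^{(\lambda_0+\tau\nu)t_1}\le\alpha^\gamma\le\omega .$$
So the coordinate that exceeds $\omega$ belongs to a token. Every seen plus weight therefore lies in $(\omega,e^\tau\omega]$ at round $t_1$.

*Step 2: the true feature cannot catch up.* Let $q$ equal $Y/\kappa$ on the seen plus coordinates and zero elsewhere. This is an interpolator. Step 1 and Lemma 1 give $\Psi_q^{t_1}=O(n\log d)$, with no dependence on $\alpha$.

By Lemma 2, $\|w^t-\sqrt q\|^2=O(n\log d)$ for all $t\ge t_1$. For a seen plus coordinate $j$, it follows that $L_j^t\le\log w_j^t\le O(\log d)$. Also $L_j^{t_1}\ge\log(\omega/2)$ and $\mathbb E_i\mu_{ij}=\kappa/n$. By (1) and $h\ge0$,
$$\frac\kappa n(N_t-N_{t_1})\le L_j^t-L_j^{t_1}\le O(\log d).$$
Hence $w_{0,+}^t\le\alpha^\gamma e^{O(n\log d)}\le\alpha^{\gamma/2}$ for large $c_1$. Finally, $\theta_0^t\le(w_{0,+}^t)^2$. ∎

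#### A.5.3 Proof of Theorem 4(b) and 4(c)

As $Y\to0$ we have $\bar A/Y\to\tau$. So by (12),
$$\Lambda((1-\kappa)\bar A)/\lambda_0\to\chi\qquad\text{as }Y,\kappa\to0 .$$

For (c), fix $Y$ and $\kappa$ small enough that this ratio exceeds $1$. Lemma 6 and (10) give the claim after enlarging $c_1$.

For (b), take $C=n=2$, $d=3$ and $\kappa=2Y/M$. Then $\lambda_1/\lambda_0\to\chi+R/M>1$ as $Y\to0$, so Lemma 6 applies for small $Y$. The limit interpolates the data, so each of the two tokens satisfies $\kappa\theta_k^\infty=Y(1-\theta_0^\infty/R)$. Hence $\|\theta^\infty\|_1\ge M(1-\alpha^\gamma)$. Copying each client $C/2$ times does not change the iterates, which covers all even $C$. ∎

### A.6 Proof of Theorem 5

The flow is now $\dot w=w^2c$ with $c=-\nabla g_i(w^3)$. It exists for all time because $f_i\ge0$, and it preserves positivity. It satisfies $1/u_i^{t+1}=1/v_i^t-a_i^t$.

**Convergence.** Use the potential
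$$\Phi_q(w)=\sum_j\Big[\frac{w_j^2}2+\frac{q_j}{w_j}-\frac32q_j^{2/3}\Big].$$
It satisfies (4) with $p=w^3$ and with $q^{1/3}$ in place of $\sqrt q$. For $C=2$ we have $v_1=\frac{1-\beta}2u_1+\frac{1+\beta}2u_2$, and symmetrically for $v_2$. This doubly stochastic map preserves positivity and does not increase the mean of the convex terms $q_j/w_j$. So Lemma 2 and the convergence argument of Theorem 1 hold for every $\tau$.

Take the instance of A.5.1 with $Y=2$ and $\kappa=1/2$, and assume the drawn tokens are distinct. The symmetry statements and (10) still hold. Now
$$1/w_{0,\pm}^t=d\mp2N_t/R .$$
For the Huber loss, $A_t=\tau$ in every round during which $\hat y_t\le1$.

**Part (a).** If $N_t\le Rd/4$, then $w_{0,+}^t\le2/d$, and (10) gives $F(\theta^t)\ge0.9F(0)$. Since $N_t\le t\tau$, this settles the case $\tau<64d/R$, $t\le R^2/256$.

Let $\tau\ge64d/R$ and $\omega=(2d)^{-1/3}$. Let $t_1$ be the first round during which some local weight reaches $\omega$. Until that moment $\hat y\le1$, so $A_t=\tau$ for $t<t_1$. The common residual cannot change sign within a round, because the flow is stationary where it vanishes. Hence $A_{t_1}\ge0$, and each weight is monotone during round $t_1$.

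Let $r_t$ be the reciprocal of a seen global plus weight, so $r_0=d$. For $t\le t_1$, positivity of the local reciprocals gives $A_t<2r_t$, and
$$\frac1{r_{t+1}}\ge\frac12\Big(\frac1{r_t-A_t/2}+\frac1{r_t+A_t/2}\Big).$$
Thus $r_{t+1}\le r_t-A_t^2/(4r_t)\le r_t-A_t^2/(4d)$. It follows that $t_1\tau^2\le4d^2$, and
$$N_{t_1+1}\le4d^2/\tau+2d\le Rd/8 .$$

So the weight that reached $\omega$ belongs to a token. The local update is increasing in both $v$ and $a$, so the seen plus weights are the largest global token weights. Hence $r_{t_1+1}\le2/\omega$.

In every later round, Jensen's inequality gives $r_{t+1}\le r_t-A_t/(2n)$. Since $r_t>0$,
$$N_t-N_{t_1+1}\le4n/\omega\le Rd/8 .$$
Thus $N_t\le Rd/4$ for all $t$.

**Part (b).** Let $t_1$ be the first round during which $\hat y$ exceeds $1$. Then $A_t=\tau$ for $t<t_1$. Positivity of $1/w_{0,+}$ gives $t_1\tau<Rd/2$, so $t_1<2R$.

We claim that through round $t_1+1$, every local token weight has its reciprocal in $[d/2,3d/2]$. Follow one such weight, switching to the other client after each round. There are at most $3R$ rounds, and its reciprocal changes in three ways.

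- The terms $\pm\frac12$ in $\mu$ alternate in sign. They contribute at most $\tau/2$ during the first $t_1$ rounds and at most $\tau$ during the last two. The total is at most $3d/8$.
- The remaining part of $\mu$ has size at most $1/n$. It contributes at most $3R\tau/n\le d/16$.
- While the claim holds, $|v_1-u_2|\le(1-\beta)/d$, so $|1/v_1-1/u_2|\le3(1-\beta)d$. These switching errors total at most $d/16$.

The three contributions sum to at most $d/2$, which proves the claim by induction. Also $w_{0,-}\le2/d$ during these rounds. Therefore
$$\big|\hat y-2w_{0,+}^3/R\big|\le16/d^2 .$$

The weight $w_{0,+}$ is the same on both clients, so $\hat y$ jumps by at most $32/d^2$ between rounds. Within a round, $|2-\hat y|$ is nonincreasing. Hence throughout round $t_1+1$ we have $|2-\hat y|\le1.1$ and $w_{0,+}^3\ge R/4$. In that round,
$$\frac{d\hat y}{ds}=3\phi'(2-\hat y)\sum_j\mu_{ij}^2w_j^4,\qquad\sum_j\mu_{ij}^2w_j^4\ge\frac{4w_{0,+}^4}{R^2}\ge\frac1R .$$
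So the round ends with $|2-\hat y|\le1.1e^{-d/(4R)}=O(d^{-2})$, and thus $w_{0,+}^3=R(1+O(d^{-2}))$.

All other weights are at most $2/d$, so $\Psi_{p^\star}^{t_1+2}=O(1/d)$. By descent,
$$\|w^t-(p^\star)^{1/3}\|^2=O(1/d)\qquad\text{for all }t\ge t_1+2 .$$
The prediction error on every input of the instance is then $O(d^{-1/2})$. Hence $F(\theta^t)=O(1/d)$ for all $t\ge2R+2$. ∎
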